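# Semidefinite Models for Connected Facility Location: The Trade-off Between Size and Block Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known compact models for connected facility location (ConFL) are either small and weak or strong and large. We ask how small a strong model can be if it may contain semidefinite constraints of order at most $d$. A model may depend on the graph, but not on the costs. Its size is the sum of the orders of its constraints, where a linear inequality has order one and equations are free.

On complete graphs with $n$ facilities besides the root and $K$ customers, the smallest model implying the customer-based directed cut relaxation has size $\Theta(n^2+nK+n^2K/\sqrt d)$, for every $d\ge1$. For the facility-based relaxation the answer is $\Theta(n^2+nK+n^3/\sqrt d)$. The upper bounds are obtained from common flow variables.

We also consider models that need only have a small integrality gap. On complete graphs with $K=n$, every linear model of size $O(n^{3-\varepsilon})$ has gap $\Omega(n^{\varepsilon/5})$ on metric instances with customer demands. A polynomial gap remains if constraints of order up to $n^{\varepsilon/4}$ are allowed.

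**Keywords:** Connected Facility Location, Extended Formulations, Semidefinite Relaxations, Integrality Gaps.

## 1 Preliminary Discussion

In ConFL one opens facilities, assigns customers to them, and joins the open facilities to a root. Gollowitzer and Ljubić [6] rank ten formulations of this problem by the strength of their relaxations.

Their Miller-Tucker-Zemlin and single-commodity flow models have a constant number of constraints per arc, but unbounded integrality gaps. Their customer-based multi-commodity flow model has a constant gap on metric instances, but needs a constraint for every arc and every customer. Their common flow models are larger still.

This leaves open whether the size of the strong models is necessary. We show that for linear models it is. Semidefinite constraints do allow a saving, and we determine it up to a constant factor: constraints of order $d$ save a factor $\sqrt d$, until the size reaches the number of arcs.

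### 1.1 How Large is a Model? - Problem Definition

We use the directed setting of [6]. There are core nodes $S$, facilities $F\subseteq S$, a root $r\in F$ and customers $R$. The set $A_S$ contains both orientations of every core edge, and $A_R\subseteq F\times R$ contains the assignment arcs. For $U\subseteq S$, the core arcs entering and leaving $U$ are denoted by $\delta^-(U)$ and $\delta^+(U)$.

A *solution* consists of open facilities including $r$, a core arborescence rooted at $r$ that reaches them, and an assignment of each customer to an open facility. We identify it with its incidence vector $(x,z)$, where $x$ is indexed by arcs and $z$ by facilities. Every solution satisfies

$$\sum_{i:\,ik\in A_R}x_{ik}=1\ \ (k\in R),\qquad x_{ik}\le z_i\ \ (ik\in A_R),\qquad z_r=1,\qquad 0\le x,z\le1. \tag{1}$$

Both cut relaxations of [6] consist of (1) and

$$x(\delta^-(U))\ge\sum_{v\in U}b^k_v\qquad\forall U\subseteq S\setminus\{r\},\ \forall k\in\mathcal K. \tag{2}$$

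- In $CUT_R$, the commodity set is $\mathcal K=R$ and $b^k_v=x_{vk}$, taken as zero if $vk\notin A_R$.
- In $CUT_F$, it is $\mathcal K=F\setminus\{r\}$, with $b^k_k=z_k$ and $b^k_v=0$ for $v\ne k$.

**Definition 1 (Model).** A *model* for a given graph is a finite system in $(x,z)$ and auxiliary real variables. It consists of linear equations and constraints $Y_h\succeq0$, where the *block* $Y_h$ is a symmetric matrix of order $d_h$ depending affinely on the variables. The projection $Q$ of the system onto $(x,z)$ must contain every solution. The *size* is $\sum_h d_h$. The model is *linear* if all $d_h=1$, and it *implies* a relaxation if $Q$ is contained in that relaxation.

No symmetry is assumed. As in [6], the costs appear only in the objective.

**Definition 2 (Metric gap).** Costs are *metric* if they arise as follows from a metric $\operatorname{dist}$ on $S\cup R$, a factor $M\ge1$ and demands $D_k\ge1$. A core arc $ij$ costs $M\operatorname{dist}(i,j)$, an assignment arc $ik$ costs $D_k\operatorname{dist}(i,k)$, and opening costs are nonnegative. A model has *metric gap at most $\alpha$* if, for all metric costs, every point of $Q$ costs at least $OPT/\alpha$.

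We write $G_{n,K}$ for the graph with $S=F$, $|S|=n+1$, $|R|=K$ and all core and assignment arcs. Throughout, $n\ge3$ and $K\ge1$.

Section 2 discusses earlier work. Section 3 constructs the semidefinite models, and Section 4 proves that their size is optimal on $G_{n,K}$. Section 5 treats models with bounded metric gap.

## 2 Literature Review

**Models for ConFL** The undirected form of $CUT_R$ is due to Gupta et al. [9]. As noted in [6], the analysis of Swamy and Kumar [20] bounds the metric gap of $CUT_R$ by 8.55. Common flows were introduced for Steiner trees by Polzin and Daneshmand [18] and carried over to ConFL in [6].

**Size of Formulations** Yannakakis [21] related linear formulations to factorizations of slack matrices. Conic and approximate versions appear in [7] and [2]. Fawzi, Saunderson and Parrilo [5] give polytopes whose semidefinite formulations are polynomially smaller than their linear ones. Fawzi and Parrilo [4] prove exponential lower bounds for the cut polytope when the block order is fixed.

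### 2.1 Related Problems

**Spanning Trees** The closest earlier results concern the spanning tree polytope of the complete graph. Pokutta [17] shows that its smallest symmetric linear formulations have size $\Theta(n^3)$ and its smallest semidefinite formulations have size $\Theta(n^2)$. Pelleriti and Pokutta [16] prove a near-cubic bound for linear formulations without symmetry. Their bound carries over to linear models implying $CUT_F$, since fixing $z=1$ and $x(A_S)=n$ in such a model describes spanning trees.

The contrast between cubic linear size and quadratic semidefinite size is therefore known. To our knowledge, the sharp dependence on the block order is new, and so are the lower bounds for ConFL models with bounded metric gap. Our lower bounds use the freedom to leave core nodes out of a solution, and they do not apply to spanning trees. For that polytope, arguments based on zero slacks alone cannot exceed $O(n^2\log n)$ [12].

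**Matrix Multiplication** Classical matrix multiplication with a fast memory of size $d$ needs $\Omega(n^3/\sqrt d)$ data transfers (Hong and Kung [10]). Irony, Toledo and Tiskin [11] derive such bounds from the Loomis-Whitney inequality [14]. We borrow this step. The new part is a bound on the three projections associated with a semidefinite block. Its use of random orders is inspired by the area theorem for erasure codes [1].

**Constraint Satisfaction and Communication** Section 5 plants a signed distribution in a large instance, following Chan et al. [3]. Signed combinations and Fourier estimates are also used in [16]. Lemma 7 is a pattern matrix computation in the sense of Sherstov [19], and Lemma 8 adapts the entropy argument for random access codes [15].

## 3 Formulations for ConFL

### 3.1 Flow-based Formulations

Consider variables $f^k_a$, for $k\in\mathcal K$ and $a\in A_S$, with

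$$f^k(\delta^-(v))-f^k(\delta^+(v))=b^k_v\qquad\forall v\in S\setminus\{r\},\ \forall k\in\mathcal K. \tag{3}$$

Given (1), the max-flow min-cut theorem shows that (2) holds if and only if (3) has a solution with $0\le f^k_a\le x_a$. These are the models $MCF_R$ and $MCF_F$ of [6], with flows restricted to the core. Their size is $O(|A_S||\mathcal K|+|A_R|+|F|)$.

### 3.2 Semidefinite Formulations with Common Flow Variables

Partition $A_S$ into classes $B$ and $\mathcal K$ into groups $\Gamma$. Let $V(B)$ be the set of end nodes of the arcs in $B$. For $k,l$ in the same group, introduce common flow variables $\bar f^{kl}_a=\bar f^{lk}_a$ with $\bar f^{kk}_a=f^k_a$.

For each pair $(B,\Gamma)$, take unit vectors $e_a$ for $a\in B$ and $e_{v,k}$ for $v\in V(B)$, $k\in\Gamma$. For $a=uv$ put $p_{ak}=e_{v,k}-e_{u,k}$. We impose

$$Y_{B,\Gamma}:=\sum_{a\in B}\Big(x_ae_ae_a^T-\sum_{k\in\Gamma}f^k_a\big(e_ap_{ak}^T+p_{ak}e_a^T\big)+\sum_{k,l\in\Gamma}\bar f^{kl}_a\,p_{ak}p_{al}^T\Big)\succeq0. \tag{4}$$

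This block has order $|B|+|V(B)||\Gamma|$. There are no linear inequalities on $f$ or $\bar f$.

**Lemma 1.** *For any two partitions, the projection of (1), (3), (4) onto $(x,z)$ is the polytope (1), (2).*

*Proof.* Let $(x,z)$ satisfy (1) and (2). Choose flows satisfying (3) and $0\le f^k\le x$, and set $\bar f^{kl}_a=\min(f^k_a,f^l_a)$. Then

$$Y_{B,\Gamma}=\sum_{a\in B}\int_0^{x_a}q_{a,\theta}q_{a,\theta}^T\,d\theta\succeq0,\qquad\text{where } q_{a,\theta}=e_a-\sum_{k\in\Gamma:\ \theta<f^k_a}p_{ak}.$$

Conversely, assume (3) and (4). Fix $U\subseteq S\setminus\{r\}$ and a commodity $k$, with group $\Gamma$. For each class $B$ let

$$y=\sum_{a\in B\cap\delta^-(U)}e_a+\sum_{v\in V(B)\cap U}e_{v,k}.$$

We have $y^Tp_{al}=0$ for $l\ne k$. The product $y^Tp_{ak}$ is $1$ if $a$ enters $U$, $-1$ if $a$ leaves $U$, and $0$ otherwise. Hence

$$0\le y^TY_{B,\Gamma}\,y=\sum_{a\in B\cap\delta^-(U)}(x_a-f^k_a)+\sum_{a\in B\cap\delta^+(U)}f^k_a.$$

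Summing over $B$ and using (3) gives (2). □

**Lemma 2.** *Let $d\ge1$ and $\kappa=|\mathcal K|$. On $G_{n,K}$, the polytope (1), (2) is the projection of a model with blocks of order at most $d$ and size $O(n^2+nK+n^2\kappa/\sqrt d)$.*

*Proof.* For $d<3$ use Section 3.1. Otherwise set

$$\beta=\min\big(n+1,\lfloor\sqrt{d/3}\rfloor\big),\qquad\beta'=\min(\kappa,\beta).$$

Split $S$ into $\lceil(n+1)/\beta\rceil$ parts of size at most $\beta$, and form one arc class for each ordered pair of parts, equal or not. Split $\mathcal K$ into $\lceil\kappa/\beta'\rceil$ groups of size at most $\beta'$.

Each block (4) has order at most $3\beta^2\le d$. There are at most $8(n+1)^2\kappa/(\beta^2\beta')$ blocks, so their total order is at most

$$24(n+1)^2\kappa/\beta'=O(n^2+n\kappa+n^2\kappa/\sqrt d).$$

The constraints (1) add $O(n^2+nK)$, and $\kappa\in\{n,K\}$. □

## 4 Comparison of Sizes

Fix a model. For every solution $\rho$, choose a feasible point projecting onto it, and let $Y_h(\rho)$ be the value of block $h$ at that point. The next two lemmas are standard [2, 7, 8]. We include proofs because we need them block by block.

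**Lemma 3.** *Let $\gamma$ be an affine function that is nonnegative on $Q$. There are matrices $W_h(\gamma)\succeq0$ and a number $c_0(\gamma)\ge0$ such that every solution $\rho$ satisfies*

$$\gamma(\rho)=c_0(\gamma)+\sum_hg_h(\rho,\gamma),\qquad g_h(\rho,\gamma):=\operatorname{tr}\big(Y_h(\rho)W_h(\gamma)\big)\ge0. \tag{5}$$

*Proof.* Let $V_h$ be the sum of the ranges of $Y_h$ over all feasible points. Restrict the variables to the affine hull of the feasible set, and restrict each block to $V_h$. The feasible set is unchanged. An average of finitely many feasible points now makes all blocks positive definite. Hence the problem of minimizing $\gamma$ has a dual optimum of the same value, and this dual solution gives (5). □

If $\gamma$ vanishes at some solution, then $c_0(\gamma)=0$.

**Lemma 4.** *Suppose that $(\rho_1,\gamma_1),\dots,(\rho_q,\gamma_q)$ satisfy $g_h(\rho_i,\gamma_i)>0$ for all $i$, and $\gamma_j(\rho_i)=0$ for all $i<j$. Then $q\le d_h$.*

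*Proof.* For $i<j$, equation (5) gives $g_h(\rho_i,\gamma_j)=0$, so the range of $Y_h(\rho_i)$ lies in the kernel of $W_h(\gamma_j)$. The range of $Y_h(\rho_j)$ does not. The sum of the first $j$ ranges therefore grows strictly with $j$. □

### 4.1 What a Single Block Can Do

Both examples below involve disjoint sets $I_1,I_2,I_3$ and a set $H\subseteq I_1\times I_2$ of core arcs. Solutions are labelled $\rho=(u,v,Z_3)$, with $uv\in H$ and $Z_3\subseteq I_3$. Slacks of cut inequalities are labelled $\gamma=(Z_1,Z_2,k)$, with $Z_1\subseteq I_1$, $Z_2\subseteq I_2$ and $k\in I_3$. The examples satisfy

$$\gamma(\rho)=\begin{cases}1&\text{if }u\in Z_1,\ v\in Z_2,\ k\in Z_3\text{ are all true or all false,}\\0&\text{otherwise.}\end{cases} \tag{6}$$

**Example 1 ($CUT_R$).** Let $I_1,I_2\subseteq F\setminus\{r\}$ and $I_3=R$. The solution $\rho$ uses the arcs $ru$ and $uv$ and opens $r,u,v$. It assigns the customers in $Z_3$ to $u$ and the others to $v$. Let $\gamma$ be the slack of (2) for customer $k$ and $U=(I_1\setminus Z_1)\cup Z_2$.

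Write $w$ for the indicator of $U$. Then $w_u+(1-w_u)w_v$ arcs of $\rho$ enter $U$. If $k\in Z_3$ we subtract $w_u$ and obtain $(1-w_u)w_v$. Otherwise we subtract $w_v$ and obtain $w_u(1-w_v)$. This is (6).

**Example 2 ($CUT_F$).** Let $I_1,I_2,I_3\subseteq F\setminus\{r\}$. The solution $\rho$ uses $ru$ and $uv$, attaches the nodes of $Z_3$ to $u$, and attaches the rest of $I_3$ to $v$. All nodes of this tree are open, and $u$ serves all customers. Let $\gamma$ be the slack of (2) for facility $k$ and $U=(I_1\setminus Z_1)\cup Z_2\cup\{k\}$.

If $i\in\{u,v\}$ is the parent of $k$, the slack is $w_u+(1-w_u)w_v+(1-w_i)-1$. This again gives (6).

Assume that the model implies the relaxation in question. For a block $h$ and $Z=(Z_1,Z_2,Z_3)$, define

$$T_h(Z)=\big\{(u,v,k)\in Z_1\times Z_2\times Z_3:\ uv\in H,\ \ g_h\big((u,v,Z_3),(Z_1,Z_2,k)\big)>0\big\}.$$

**Lemma 5.** *If $Z_1,Z_2,Z_3$ are independent uniformly random subsets, then $\mathbb E|T_h(Z)|\le(8d_h)^{3/2}$.*

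*Proof.* Let $\Pi_i(Z)$ be the set of pairs obtained from $T_h(Z)$ by deleting coordinate $i$. The main task is to show

$$\mathbb E\,|\Pi_i(Z)|^2\le(8d_h)^2\qquad(i=1,2,3). \tag{7}$$

In Steps 1 and 2, fix $i$ and the set $Z_i$. Let $p<q$ be the other two indices.

*Step 1: Few pairs are exposed.* Take linear orders on $I_p$ and $I_q$. Call $(a,b)\in I_p\times I_q$ *exposed* if there are $Z_p,Z_q$ with

$$(a,b)\in\Pi_i(Z),\qquad a=\min Z_p,\qquad b=\min Z_q.$$

For each exposed pair, choose such a $Z$ and a triple of $T_h(Z)$ projecting onto the pair. These determine $\rho$ and $\gamma$ with $g_h(\rho,\gamma)>0$. Sort the exposed pairs lexicographically, with elements of $I_1$ and $I_2$ increasing and elements of $I_3$ decreasing.

Suppose that $Z,(u,v,k),\rho$ belong to an earlier pair and $Z',(u',v',k'),\gamma'$ to a later one. By (6), the value $\gamma'(\rho)$ is determined by the statements

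$$u\in Z_1',\qquad v\in Z_2',\qquad k'\in Z_3.$$

Statement $i$ is true, because $Z_i=Z_i'$. In the first coordinate where the two pairs differ, we have

$$u<u'=\min Z_1',\qquad\text{or}\qquad v<v'=\min Z_2',\qquad\text{or}\qquad k'<k=\min Z_3.$$

The corresponding statement is false, so $\gamma'(\rho)=0$. By Lemma 4, at most $d_h$ pairs are exposed.

*Step 2: Random orders expose many pairs.* Order the elements of $I_p$ and $I_q$ by independent uniform times in $[0,1]$. Fix $(a,b)$, and let

$$\pi_{ab}=\Pr\big[(a,b)\in\Pi_i(Z)\mid Z_i\big],\qquad J=(I_p\cup I_q)\setminus\{a,b\}.$$

Call $D\subseteq J$ *good* if there are $Z_p,Z_q$, both disjoint from $D$, with $(a,b)\in\Pi_i(Z)$. Subsets of good sets are good. Let $\phi(\theta)$ be the probability that a set containing each element of $J$ independently with probability $\theta$ is good. The function $\phi$ is nonincreasing.

The event $(a,b)\in\Pi_i(Z)$ requires $a\in Z_p$ and $b\in Z_q$, and it makes $J\setminus(Z_p\cup Z_q)$ good. Hence $\pi_{ab}\le\phi(1/2)/4$.

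The union of two independent random sets of density $1/4$ has density $7/16$. If the union is good, both sets are good. Therefore

$$\phi(1/4)^2\ge\phi(7/16)\ge\phi(1/2)\ge4\pi_{ab}.$$

If $a$ and $b$ have times at most $1/4$, and the elements of $J$ with times at most $1/4$ form a good set, then $(a,b)$ is exposed. This has probability $\phi(1/4)/16\ge\sqrt{\pi_{ab}}/8$. Step 1 now gives

$$\sum_{a,b}\sqrt{\pi_{ab}}\le8d_h.$$

*Step 3: Combining the projections.* Conditional on $Z_i$, the variable $|\Pi_i(Z)|$ is a sum of indicators with $L^2$-norms $\sqrt{\pi_{ab}}$. The triangle inequality bounds its conditional second moment by $(8d_h)^2$. Averaging over $Z_i$ proves (7).

The Loomis-Whitney inequality [14] states that $|T_h|^2\le|\Pi_1||\Pi_2||\Pi_3|$. Together with the inequality of arithmetic and geometric means, it gives

$$|T_h|\le\tfrac13\big(|\Pi_1|^{3/2}+|\Pi_2|^{3/2}+|\Pi_3|^{3/2}\big).$$

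By (7) and Jensen's inequality, each of the three powers has expectation at most $(8d_h)^{3/2}$. □

**Theorem 1.**

*a) Suppose that $r$ is adjacent to every other facility, and that every customer can be assigned to each of these facilities. Let $\mu$ be the number of core edges inside $F\setminus\{r\}$. Every model implying $CUT_R$ satisfies*

$$\sum_hd_h^{3/2}\ge\frac{\mu|R|}{364}.$$

*b) On $G_{n,K}$, every model implying $CUT_F$ satisfies*

$$\sum_hd_h^{3/2}\ge\frac{\lfloor n/3\rfloor^3}{182}.$$

*Proof.* Consider either example with $H\ne\emptyset$. By (6), each $\gamma$ vanishes at some $\rho$, so $c_0(\gamma)=0$. By (5) and (6), every triple $(u,v,k)\in Z_1\times Z_2\times Z_3$ with $uv\in H$ then lies in some $T_h(Z)$.

The expected number of such triples is $|H||I_3|/8$. Lemma 5 and $8^{5/2}<182$ give

$$\sum_hd_h^{3/2}\ge|H||I_3|/182.$$

For a), apply Example 1 to a bipartition of $F\setminus\{r\}$ crossed by at least $\mu/2$ edges. For b), apply Example 2 to three sets of size $\lfloor n/3\rfloor$. □

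**Observation 1.** *Part a) needs only that $Q$ contains the solutions of Example 1. These use one root arc and assign no customer to $r$. The bound therefore also applies to unrooted instances modelled with the artificial root of [6], for an arbitrary core graph and a complete assignment graph.*

### 4.2 The Full Trade-off

**Theorem 2.** *Among the models for $G_{n,K}$ with blocks of order at most $d$, the minimum size is*

*a) $\Theta(n^2+nK+n^2K/\sqrt d)$ for those implying $CUT_R$, and*

*b) $\Theta(n^2+nK+n^3/\sqrt d)$ for those implying $CUT_F$.*

*The implied constants are independent of $n$, $K$ and $d$.*

*Proof.* Lemma 2 gives the upper bounds. Since $\sum_hd_h^{3/2}\le\sqrt d\sum_hd_h$, Theorem 1 gives the last term of each lower bound.

For the other terms, list pairs $(\rho,\gamma)$ in the following order.

1. For each $v\ne r$ and $k\in R$, let $\rho$ use the core arc $rv$, assign $k$ to $v$, and assign all other customers to $r$. Let $\gamma=x_{vk}$.
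2. For each core arc $uv$ with $u,v\ne r$, let $\rho$ use $ru$ and $uv$ and assign all customers to $v$. Let $\gamma=x_{uv}$.

Each $\gamma$ is positive at its own solution and zero at all earlier ones. It also vanishes at the solution that uses only the root, so $c_0(\gamma)=0$. Each pair thus has $g_h(\rho,\gamma)>0$ for some $h$. By Lemma 4, block $h$ accounts for at most $d_h$ pairs. Hence $\sum_hd_h\ge nK+n(n-1)$. □

In particular, the flow models of Section 3.1 have optimal size, up to a constant factor, among linear models of at least their strength. For $K=n$, reaching size $O(n^2)$ at that strength requires a block of order $\Omega(n^2)$.

## 5 Models with Bounded Integrality Gap

A model with a small gap may violate (2), so zero slacks no longer help. We use a signed average instead.

**Theorem 3.** *Let a model for $G_{n,K}$ have metric gap at most $\alpha\ge1$. Put $t=\lceil2\alpha\rceil$ and $m=\lfloor n/2\rfloor$, and assume $m\ge3t$.*

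*a) If the model is linear, its size is at least $\dfrac{m^2K}{36\,t^5}$.*

*b) In general, $\displaystyle\sum_hd_h^3\ge\frac{m^2K}{2048\,t^5\ln(nK)}$.*

### 5.1 A Signed Average of Solutions

For $U\subseteq S\setminus\{r\}$ and $k\in R$, put

$$c_{U,k}(x)=x(\delta^-(U))+x(\delta^+(U))+\sum_{i\in S\setminus U}x_{ik}.$$

We claim that $c_{U,k}\ge1/\alpha$ on $Q$. Give two distinct nodes distance $1+1/M$ if $U\cup\{k\}$ separates them, and distance $1/M$ otherwise. Let $D_k=M$, let all other demands be $1$, and let the opening costs be zero.

These costs are metric. Every solution costs at least $M$, because it contains a path from $r$ to $k$. Every point of $Q$ therefore costs at least $M/\alpha$. Dividing by $M$ and letting $M\to\infty$ proves the claim.

**Random Solutions and Cuts** Label $2m$ non-root facilities by $\{1,\dots,m\}\times\{\pm1\}$. Make the following choices uniformly and independently.

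- Choose distinct $p_1,\dots,p_t\in\{1,\dots,m\}$ and signs $\eta_1,\dots,\eta_t$. Let $P$ be the path $r,(p_1,\eta_1),\dots,(p_t,\eta_t)$.
- Choose $\sigma:R\to\{1,\dots,t\}$. The solution $\rho=(P,\sigma)$ opens the nodes of $P$ and assigns each customer $l$ to $(p_{\sigma(l)},\eta_{\sigma(l)})$.
- Choose $\xi\in\{\pm1\}^m$ and $k\in R$. Let $U=\{(p,\xi_p):1\le p\le m\}$ and $\gamma=c_{U,k}-1/\alpha$.

All norms below are $L^2$-norms for this distribution.

Let $w_i$ indicate whether $(p_i,\eta_i)\in U$, and put $w_0=0$. Then

$$\Phi(\rho,\gamma):=\gamma(\rho)=\sum_{i=1}^t|w_i-w_{i-1}|+1-w_{\sigma(k)}-\frac1\alpha\ \le\ t+1.$$

For a function $g$ of $(\rho,\gamma)$, let $g[w,j]$ be its expectation given the pattern $w\in\{0,1\}^t$ and $\sigma(k)=j$. With $e_j$ now denoting the $j$-th unit vector in $\{0,1\}^t$, define

$$\mathcal L(g)=\frac1t\sum_{j=1}^t\Big(g[e_j,j]-\frac1t\sum_{i=1}^tg[e_i,j]+\Big(1-\frac1t\Big)g[\mathbf0,j]+\frac1t\,g[\mathbf1,j]\Big).$$

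Direct substitution gives

$$\mathcal L(1)=1,\qquad\mathcal L(w_{\sigma(k)})=1,\qquad\mathcal L\Big(\sum_i|w_i-w_{i-1}|\Big)=\frac1t.$$

Under $\mathcal L$, the customer is served inside $U$, yet only a $1/t$ share of a connection to $U$ is paid for. This imitates the fractional solution that shows the weakness of $CUT_F$ in [6]. It follows that $\mathcal L(\Phi)=1/t-1/\alpha\le-1/t$.

### 5.2 The Contribution of One Block

For a scalar or matrix function $Y$ of $\rho$, write

$$\bar Y(P)=\mathbb E[Y\mid P],\qquad Y^j(P,k)=\mathbb E[Y\mid P,\ k,\ \sigma(k)=j].$$

For a function $W$ of $\gamma$, let $W^w(P,k)$ be its expectation given $P$, $k$ and the pattern $w$. Put

$$W^+=\Big(1-\frac1t\Big)W^{\mathbf0}+\frac1tW^{\mathbf1},\qquad W^-=\frac1t\sum_jW^{e_j},\qquad N_W=W^+-W^-.$$

Given $(P,k)$, the variables $\sigma$ and $\xi$ are independent, and $(w,\sigma(k))$ is uniform. Therefore

$$\mathcal L(\operatorname{tr}YW)=\mathbb E_{P,k}\Big[\frac1t\sum_j\operatorname{tr}(Y^jW^{e_j})-\operatorname{tr}(\bar YW^-)+\operatorname{tr}(\bar YW^+)\Big]. \tag{8}$$

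Taking $Y=1$ shows that $\mathcal L$ acts as an ordinary average on functions of $\gamma$ alone. In particular $\mathcal L(c_0)\ge0$. The terms of (5) thus satisfy

$$\sum_h\mathcal L(g_h)\le-\frac1t,\qquad g_h\ge0,\qquad\sum_hg_h\le t+1. \tag{9}$$

For $Y\succeq0$, let $\lambda(P,k)$ be the least number in $[0,1]$ such that $Y^j\succeq(1-\lambda)\bar Y$ for all $j$.

**Lemma 6.** *If $Y,W\succeq0$, then $\mathcal L(\operatorname{tr}YW)\ge-\mathbb E\big[\lambda\,|\operatorname{tr}(\bar YN_W)|\big]$.*

*Proof.* The integrand in (8) is at least

$$-\lambda\operatorname{tr}(\bar YW^-)+\operatorname{tr}(\bar YW^+)\ \ge\ \lambda\operatorname{tr}(\bar YN_W),$$

where we used $\lambda\le1$ and $W^+\succeq0$. □

**Lemma 7.** *Every real function $\psi$ of $\gamma$ satisfies $\|N_\psi\|\le\frac4m\|\psi\|$.*

*Proof.* Fix $k$ and expand $\psi=\sum_C\hat\psi(C)\prod_{p\in C}\xi_p$. Then

$$\psi^w=\sum_{D\subseteq\{1,\dots,t\}}\hat\psi(\{p_i:i\in D\})\prod_{i\in D}\eta_i(2w_i-1).$$

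Let $|D|=\ell$. The product $\prod_{i\in D}(2w_i-1)$ equals $(-1)^\ell$ at $\mathbf0$ and $1$ at $\mathbf1$. Its average over the $e_j$ is $(-1)^\ell(1-2\ell/t)$. Hence

$$N_\psi=\sum_D\omega_{|D|}\,\hat\psi(\{p_i:i\in D\})\prod_{i\in D}\eta_i,\qquad\omega_\ell=\frac{1+(-1)^\ell(2\ell-1)}t.$$

Here $\omega_0=\omega_1=0$ and $|\omega_\ell|\le2\ell/t$. The products of signs are orthonormal. Averaging over $\eta$ and then over $p_1,\dots,p_t$ gives

$$\mathbb E_PN_\psi^2=\sum_{\ell=2}^t\omega_\ell^2\,\frac{\binom t\ell}{\binom m\ell}\sum_{|C|=\ell}\hat\psi(C)^2.$$

The factor in front of the inner sum is at most

$$\frac{4\ell^2}{t^2}\Big(\frac tm\Big)^\ell\le\frac{4\ell^23^{2-\ell}}{m^2}\le\frac{16}{m^2}.$$

Apply Parseval's identity and average over $k$. □

**Lemma 8.** *Let $Y\succeq0$ have order $d$. If $Y(P,\sigma)\preceq\Lambda\bar Y(P)$ for all $\sigma$, where $\Lambda\ge1$, then*

$$\sum_{k\in R}\lambda(P,k)^2\le2td\ln\Lambda.$$

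*Proof.* Fix $P$. The case $\bar Y=0$ is trivial. Otherwise restrict to the range of $\bar Y$ and apply a congruence, so that $\bar Y$ is the identity of order $d'\le d$.

The block-diagonal matrix with blocks $Y(P,\sigma)/(d't^K)$ is a density matrix on $K$ registers $\sigma(k)$ and one register $E$ of dimension $d'$. Its conditional von Neumann entropies are

$$\mathsf H(\sigma\mid E)=K\ln t-\frac1{d'}\mathbb E_\sigma\operatorname{tr}(Y\ln Y),$$

$$\mathsf H(\sigma(k)\mid E)=\ln t-\frac1{d't}\sum_j\operatorname{tr}(Y^j\ln Y^j).$$

Strong subadditivity [13] gives $\mathsf H(\sigma\mid E)\le\sum_k\mathsf H(\sigma(k)\mid E)$. Since the $Y^j$ average to the identity, we obtain

$$\sum_k\frac1t\sum_j\operatorname{tr}(Y^j\ln Y^j-Y^j+I)\le\mathbb E_\sigma\operatorname{tr}(Y\ln Y)\le d'\ln\Lambda.$$

The function $y\ln y-y+1$ is nonnegative, and it is at least $(1-y)^2/2$ on $[0,1]$. For each $k$, some $Y^j$ has the eigenvalue $1-\lambda(P,k)$. The term for $k$ is therefore at least $\lambda(P,k)^2/(2t)$. □

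*Proof of Theorem 3.* a) Let $g=YW$ be one of the terms $g_h$, with scalars $Y,W\ge0$. Then $\lambda\bar Y=\bar Y-\min_jY^j$, so

$$(\lambda\bar Y)^2\le\sum_j(Y^j-\bar Y)^2.$$

For fixed $P$, mean-zero functions of different coordinates $\sigma(k)$ are orthogonal. Bessel's inequality gives

$$\sum_k\frac1t\sum_j(Y^j-\bar Y)^2\le\mathbb E[Y^2\mid P].$$

Thus $\|\lambda\bar Y\|\le\sqrt{t/K}\,\|Y\|$. Since $\rho$ and $\gamma$ are independent, $\|Y\|\|W\|=\|g\|$. Lemmas 6 and 7 and the Cauchy-Schwarz inequality yield

$$\mathcal L(g)\ge-\frac4m\sqrt{\frac tK}\,\|g\|.$$

Let $s$ be the size of the model. By (9), $\sum_h\|g_h\|^2\le(t+1)^2$, so

$$\frac1t\le\frac4m\sqrt{\frac tK}\,\sqrt s\,(t+1).$$

The claim follows from $t+1\le3t/2$.

b) Put $s=\sum_hd_h^3$. We may assume $s\le m^2K$, and (9) shows $s\ge1$.

We first perturb the blocks so that Lemma 8 applies. Among the matrices $Y_h(P,\sigma)$, choose a basis of their span with maximum volume, and let $Y_h^*$ be its sum. By Cramer's rule, each $Y_h(P,\sigma)$ has coefficients in $[-1,1]$ in this basis. Hence $Y_h(P,\sigma)\preceq Y_h^*$. The basis has at most $d_h^2$ members, so (9) gives $\operatorname{tr}(Y_h^*W_h)\le d_h^2(t+1)$. Set

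$$\nu=\frac1{2t(t+1)s},\qquad Y_h'=Y_h+\nu Y_h^*,\qquad g_h'=\operatorname{tr}(Y_h'W_h).$$

The sum $\sum_h(g_h'-g_h)$ depends only on $\gamma$ and lies in $[0,1/(2t)]$. By (9),

$$\sum_h\mathcal L(g_h')\le-\frac1{2t},\qquad\sum_h\|g_h'\|^2\le(2t)^2. \tag{10}$$

Since $\nu Y_h^*\preceq Y_h'\preceq(1+\nu)Y_h^*$, Lemma 8 applies to $Y_h'$ with $\Lambda=1+1/\nu\le(nK)^4$.

As a matrix indexed by $(\rho,\gamma)$, the function $g_h'$ has rank at most $d_h^2$. Take a singular value decomposition $g_h'=\sum_i\tau_i\,\varphi_i(\rho)\psi_i(\gamma)$ with orthonormal $\varphi_i$ and orthonormal $\psi_i$. Then $\sum_i\tau_i\le d_h\|g_h'\|$. By linearity,

$$\operatorname{tr}(\bar Y_h'N_{W_h})=\sum_i\tau_i\,\bar\varphi_i\,N_{\psi_i}.$$

Let $\lambda$ refer to $Y_h'$. Since $\bar\varphi_i$ depends only on $P$, Lemma 8 gives $\|\lambda\bar\varphi_i\|^2\le2td_h\ln\Lambda/K$. By Lemmas 6 and 7,

$$\mathcal L(g_h')\ge-\sum_i\tau_i\|\lambda\bar\varphi_i\|\,\|N_{\psi_i}\|\ge-\frac4m\sqrt{\frac{2t\ln\Lambda}K}\;d_h^{3/2}\|g_h'\|.$$

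Sum over $h$, and use (10) and the Cauchy-Schwarz inequality. The result is $m^2K\le512\,t^5s\ln\Lambda$, which proves b). □

**Corollary 1.** *Fix $0<\varepsilon\le1$, and consider models for $G_{n,n}$ of size $O(n^{3-\varepsilon})$. If they are linear, their metric gap is $\Omega(n^{\varepsilon/5})$. If their blocks have order at most $n^{\varepsilon/4}$, it is $\Omega(n^{\varepsilon/11})$.*

*Proof.* If $m<3t$, then $\alpha=\Omega(n)$. Otherwise apply Theorem 3, using $\sum_hd_h^3=O(n^{3-\varepsilon/2})$ for the second claim. □

Table 1 collects the results for $K=n$. The upper bounds in its last column combine Lemma 2 with [20].

| Block order at most | Model implies $CUT_R$ | Metric gap at most a fixed $\alpha\ge8.55$ |
|---|---|---|
| $1$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| $d\le n^2$ | $\Theta(n^3/\sqrt d)$ | $\Omega(n^3/(d^2\log n))$ and $O(n^3/\sqrt d)$ |
| unrestricted | $\Theta(n^2)$ | $O(n^2)$ |

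Table 1: Minimum size of a cost-independent model for $G_{n,n}$.

## 6 Conclusion

For complete graphs and every block order, we have determined up to a constant factor the smallest size of a cost-independent model implying either cut relaxation of ConFL. The reason for the trade-off is that a block of order $d$ can replace $\Theta(d^{3/2})$ flow inequalities and no more. For $K=n$, every linear model with a constant number of inequalities per arc has a polynomial metric gap. The weakness of the small models in [6] therefore cannot be removed by choosing their inequalities differently.

Our measure of size is matrix order. The semidefinite models have at least as many scalar variables as the flow models, and we do not claim that they are faster to solve.

Theorem 3 uses non-uniform demands, and we do not know the best dependence on $\alpha$. It also remains open whether the exponent $3$ in Theorem 3b can be lowered to the exponent $3/2$ of Theorem 1.
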